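\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\begin{document}

\title{The Asymptotic Capacity of the Gaussian Single Source Multiple Relay Single Destination Mesh Network via Point-to-Point Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper, we give a short proof of a capacity theorem of Ong and Motani. The theorem concerns a Gaussian network with one source, one destination and finitely many relays, in which the source power, the channel gains and the noise variances are fixed. It states that, as all the relay powers tend to infinity, the capacity and the compress-forward rate both converge to the capacity of the channel from the source to an antenna array made up of all the other nodes. For the upper bound, we observe that the array can simulate the network. For the lower bound, the relays listen in silence, round their samples, and then report to the destination one at a time. Powerful relays need only a vanishing fraction of the time to do so. The proof uses no coding theorem for networks, only those for point-to-point channels. It also shows that half-duplex relays reach the same limit.
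\end{abstract}

\section{Introduction}
In a wireless mesh network, a source with little power is helped by relays that have a great deal of it. Ong and Motani \cite{om06,om07} modeled this situation by the Gaussian multiple relay channel with large relay powers, which they called the single source multiple relay single destination (SSMRSD) mesh network. Their main theorem \cite[Theorem 3]{om06} identifies the limit of the capacity as the relay powers grow, all other parameters being fixed, and states that compress-forward approaches it. The limit is the rate at which the source could communicate if the relays were additional antennas of the destination. The statement is necessarily asymptotic: with one relay, finite powers and non-zero gains, the capacity lies strictly below the cut-set bound \cite{egn}.

The proofs in \cite{om06,om07} rest on the compress-forward theorem of Kramer, Gastpar and Gupta \cite[Theorem 3]{kgg}, which extends the strategy of Cover and El Gamal \cite{ce} to many relays. This brings in block Markov coding, vector quantization, binning, and an extension of the Markov lemma to Gaussian variables. The shortest other route we know is to evaluate the noisy network coding bound of Lim, Kim, El Gamal and Chung \cite{nnc} with Gaussian inputs. That bound needs no binning, but its proof uses random quantization codebooks and an analysis of joint decoding over many blocks and all cuts. On both routes, most of the work lies in a coding theorem for networks in which all the relays transmit and listen at once.

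We avoid such theorems by never letting two nodes transmit at the same time. While the source transmits, each relay rounds each of its samples to a fixed number of bits. The relays then deliver these bits in turn. The fraction of time taken by the delivery tends to zero as the relay powers grow, and what remains is a memoryless point-to-point channel with quantized outputs. The error analysis is a union bound over $T-1$ point-to-point codes, where $T$ is the number of nodes.

The ingredients of this scheme are known. The closest precedent is the last phase of the hierarchical cooperation scheme of \"Ozg\"ur, L\'ev\^eque and Tse \cite{olt}, where nodes quantize each observation to a fixed number of bits and send the bits to a destination for joint decoding. Their aim is a scaling law in the number of nodes, for which a constant factor in the rate is immaterial. Compress-forward with separate listening and transmitting periods was studied by H{\o}st-Madsen and Zhang \cite{hz} for one relay, and by Rost and Fettweis \cite{rf} for several. Relays that report over lossless links appear in \cite{sssk}, and the view of relays as a receive array in \cite{gkg}. Our contribution is the observation that the most elementary scheme of this kind already gives the exact limit, so that the theorem has a complete proof at the point-to-point level.

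Section~\ref{sec:model} gives the model and the two coding theorems that we use. Section~\ref{sec:array} computes the capacity of the receive array, and Section~\ref{sec:upper} shows that it bounds the capacity of the network. Section~\ref{sec:rates} describes the scheme. Section~\ref{sec:capacity} takes the limit, both for our scheme and for the particular rate expression in \cite{om06}. Section~\ref{sec:conclusion} contains closing remarks.

\section{Channel Model}\label{sec:model}
There are $T\ge 3$ nodes: the source $1$, the relays $\mathcal{R}=\{2,\dotsc,T-1\}$, and the destination $T$. In each channel use, node $i<T$ sends a real number $X_i$, and node $j>1$ receives
\begin{equation}\label{eq:model}
Y_j=V_j+\sum_{i\in\mathcal{R}\setminus\{j\}}\sqrt{\lambda_{ij}}\,X_i,
\qquad\text{where}\qquad
V_j=\sqrt{\lambda_{1j}}\,X_1+Z_j .
\end{equation}
The noises $Z_j\sim\mathcal{N}(0,N_j)$ are independent across nodes and time, and independent of the message. Thus $V_j$ is what node $j$ hears when the relays are silent. We call the memoryless channel from $X_1$ to $V=(V_2,\dotsc,V_T)$ the \emph{receive array}.

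In a code, the source maps a uniformly distributed message to a codeword, each relay symbol is a function of what that relay has received at earlier times, and the destination estimates the message from its received sequence. The average power of node $i$ over the block is at most $P_i$. A rate is achievable if the average error probability can be driven to zero at that rate, and the capacity $C$ is the supremum of the achievable rates.

All of $\lambda_{ij}$, $N_j$ and $P_i$ are positive and finite. The \emph{mesh limit} is the limit
\[
\min_{i\in\mathcal{R}}P_i\to\infty,\qquad\text{with $T$, $P_1$ and all $\lambda_{ij}$, $N_j$ fixed.}
\]
The relay powers may grow at different speeds. The requirement in \cite{om06} that no node be near the source is expressed there by holding the $\lambda_{1j}$ constant, and we allow any constants. We write $X_{\mathcal{R}}=(X_i)_{i\in\mathcal{R}}$, take logarithms to base 2, and put $L(s)=\frac12\log(1+s)$.

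We use two classical point-to-point results; see \cite{shannon} and \cite[Chapter 7]{gallager}.
\begin{itemize}
\item[(A)] The real additive white Gaussian noise channel with signal-to-noise ratio $s$ has capacity $L(s)$.
\item[(B)] Consider a memoryless channel with real input $X$, finite-valued output $U$ and power constraint $P$. For any input distribution with $E[X^2]\le P$, every rate below $I(X;U)$ is achievable.
\end{itemize}
In both cases, at any rate below the stated value there is a sequence of codes, one for each block length, in which every codeword meets the power constraint and the maximal error probability tends to zero.

\section{The Receive Array is a Scalar Gaussian Channel}\label{sec:array}
We begin with the standard computation behind maximal ratio combining. Let
\[
\gamma=\sum_{j=2}^{T}\frac{\lambda_{1j}}{N_j},\qquad C^*=L(\gamma P_1).
\]

\begin{thm}\label{thm:array}
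Under the power constraint $P_1$, the receive array has capacity $C^*$. Moreover,
\begin{equation}\label{eq:max}
\max_{\substack{\text{independent Gaussian inputs}\\ E[X_1^2]\le P_1}} I(X_1;Y_{\mathcal{R}},Y_T\mid X_{\mathcal{R}})=C^* .
\end{equation}
\end{thm}

\emph{Proof:} Divide each $V_j$ by $\sqrt{N_j}$. The result is $X_1$ times a fixed vector of length $\sqrt{\gamma}$, plus white Gaussian noise of unit variance. Rotate that vector onto the first axis. The first coordinate becomes
\begin{equation}\label{eq:scalar}
G=\sqrt{\gamma}\,X_1+Z,\qquad Z\sim\mathcal{N}(0,1),
\end{equation}
and the other coordinates are noise independent of $(X_1,Z)$. By (A), the capacity is $C^*$.

By \eqref{eq:model}, given $X_{\mathcal{R}}$, the vector $(Y_{\mathcal{R}},Y_T)$ is a known translate of $V$. For independent Gaussian inputs, the mutual information in \eqref{eq:max} is therefore $I(X_1;V)=I(X_1;G)=L(\gamma\operatorname{Var}X_1)$, whose maximum is $C^*$. \hfill$\square$

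\section{An Upper Bound on the Capacity}\label{sec:upper}
Take any code for the network. A receiver that observes the sequence of vectors $V$ can reconstruct every received signal, by induction on time. The signals received before time $t$ determine the relay symbols at time $t$. These symbols and the current $V$ determine, through \eqref{eq:model}, the signals received at time $t$. The receiver can then run the destination's decoder. Hence the source's codebook is a code for the receive array with the same rate, power and error probability. By Theorem~\ref{thm:array},
\begin{equation}\label{eq:upper}
C\le C^*\qquad\text{for all relay powers.}
\end{equation}

\section{Achievable Rates}\label{sec:rates}

\subsection{With a Fixed Quantizer}
Let $q:\mathbb{R}\to\mathbb{R}$ be a $b$-bit quantizer, that is, a measurable function with at most $2^b$ values. Put
\[
U=\bigl(q(V_2),\dotsc,q(V_T)\bigr),\qquad I_q=I(X_1;U)\quad\text{for }X_1\sim\mathcal{N}(0,P_1).
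\]
When relay $i$ transmits alone, its link to the destination has capacity $C_i=L(\lambda_{iT}P_i/N_T)$. Suppose that $I_q>0$, and choose rates $0<R<I_q$ and $0<R_i<C_i$ for $i\in\mathcal{R}$. We use the following \emph{time-division compress-forward} scheme.
\begin{enumerate}
\item \emph{Compress.} For $n$ channel uses, the relays are silent and the source sends a codeword from a code of rate $R$ for the channel $X_1\to U$, given by (B). Node $j$ receives $V_j$ and applies $q$ to each sample, which leaves it with $nb$ bits.
\item \emph{Forward.} The relays take turns. With all other nodes silent, relay $i$ sends its $nb$ bits to the destination in $\lceil nb/R_i\rceil$ channel uses, with a code of rate $R_i$ given by (A).
\item \emph{Decode.} The destination decodes the bits of each relay, combines them with its own to form the $n$ values of $U$, and applies the decoder of the source's code.
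\end{enumerate}
Each transmitter sends one codeword and is otherwise silent, so the power constraints hold. The message is recovered unless some relay's bits are decoded wrongly, or the decoder of the source's code fails on the true values of $U$. The bits of a relay are independent of the noise during its turn. The error probability is therefore at most the sum of the maximal error probabilities of the $T-1$ codes, which tends to zero as $n\to\infty$. The overall rate tends to $R/(1+b\sum_{i\in\mathcal{R}}1/R_i)$. Letting $R\uparrow I_q$ and $R_i\uparrow C_i$ proves the next theorem.

\begin{thm}\label{thm:rate}
In the network \eqref{eq:model}, for any $b$-bit quantizer $q$, time-division compress-forward achieves every rate below
\begin{equation}\label{eq:rate}
R_q=\frac{I_q}{1+b\sum_{i\in\mathcal{R}}1/C_i}.
\end{equation}
\end{thm}

\subsection{With a Fine Quantizer}
Let $q_k$ round to the nearest multiple of $1/k$ in $[-k,k]$, with ties rounded down. Then $q_k(v)\to v$ as $k\to\infty$, and $|q_k(v)-v|\le|v|$ because $0$ is one of the levels. For $X_1\sim\mathcal{N}(0,P_1)$, dominated convergence gives $q_k(V_j)\to V_j$ in mean square.

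By \eqref{eq:scalar}, the best linear estimate of $X_1$ from $G$ has mean square error $D=P_1/(1+\gamma P_1)$. This estimate is a fixed linear combination of the $V_j$. Replace each $V_j$ in it by $q_k(V_j)$. We obtain an estimate $\hat X_k$ that is a function of $U$ and has mean square error $D_k\to D$. Conditioning does not increase differential entropy, and the Gaussian distribution maximizes it for a given second moment. Hence
\begin{equation}\label{eq:fine}
I_{q_k}=h(X_1)-h(X_1-\hat X_k\mid U)\ \ge\ \frac12\log\frac{P_1}{D_k}\ \xrightarrow[k\to\infty]{}\ \frac12\log\frac{P_1}{D}=C^* .
\end{equation}

\section{The Asymptotic Capacity of the Gaussian SSMRSD Mesh Network}\label{sec:capacity}
Let $R_{\mathrm{TD}}=\sup_q R_q$ be the rate of time-division compress-forward. By Theorem~\ref{thm:rate} and \eqref{eq:upper},
\[
R_{q_k}\le R_{\mathrm{TD}}\le C\le C^*\qquad\text{for every }k.
\]
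Given $\varepsilon>0$, use \eqref{eq:fine} to fix $k$ with $I_{q_k}>C^*-\varepsilon$. Neither $k$ nor the number of bits of $q_k$ depends on the relay powers. In the mesh limit every $C_i$ tends to infinity, so $R_{q_k}\to I_{q_k}$ by \eqref{eq:rate}. Since $\varepsilon$ was arbitrary, $R_{\mathrm{TD}}\to C^*$ and $C\to C^*$. This determines the limiting capacity and shows that compress-forward approaches it.

Ong and Motani state their theorem for a particular compress-forward rate expression. For completeness, we check that it has the same limit; this last calculation is essentially theirs. Let $\tilde Y_j=Y_j+W_j$ for $j\in\mathcal{R}$, with independent noises $W_j\sim\mathcal{N}(0,Q_j)$. Their rate is the maximum in \eqref{eq:max} with $\tilde Y_{\mathcal{R}}$ in place of $Y_{\mathcal{R}}$. By Theorem~\ref{thm:array}, applied with noise variances $N_j+Q_j$ at the relays, it equals
\begin{equation}\label{eq:om}
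L\Biggl(\frac{\lambda_{1T}P_1}{N_T}+\sum_{j\in\mathcal{R}}\frac{\lambda_{1j}P_1}{N_j+Q_j}\Biggr).
\end{equation}
Let $R_{\mathrm{CF}}$ be the supremum of \eqref{eq:om} over the $Q_j>0$ that satisfy their constraints
\begin{equation}\label{eq:constraint}
\prod_{j\in\mathcal{S}}Q_j\ \cdot\ \prod_{m=1}^{M}\left[1+\frac{\sum_{i\in\mathcal{B}_m}\lambda_{i\,r(m)}P_i}{\lambda_{1\,r(m)}P_1+N_{r(m)}}\right]\ \ge\ \det\operatorname{Cov}\bigl((V_j+W_j)_{j\in\mathcal{S}}\bigr).
\end{equation}
Here $X_1\sim\mathcal{N}(0,P_1)$, and there is one constraint for each non-empty $\mathcal{S}\subseteq\mathcal{R}$, each partition $\mathcal{B}_1,\dotsc,\mathcal{B}_M$ of $\mathcal{S}$, and each choice of $r(m)\in\{2,\dotsc,T\}\setminus\mathcal{B}_m$. For fixed $Q_j>0$, the left side of \eqref{eq:constraint} tends to infinity in the mesh limit and the right side is constant, so these finitely many constraints eventually all hold. The quantity \eqref{eq:om} is less than $C^*$ and tends to $C^*$ as the $Q_j$ tend to zero. Hence $R_{\mathrm{CF}}\to C^*$.

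We have not used the achievability of $R_{\mathrm{CF}}$ at finite powers \cite[Theorem 2]{om06}. Indeed, for any fixed $Q_j>0$, the scheme of Section~\ref{sec:rates} itself achieves the rate \eqref{eq:om} once the relay powers are large enough. Together with \eqref{eq:max}, the three limits give the following statement, which contains \cite[Theorem 3]{om06}.

\begin{thm}\label{thm:main}
In the Gaussian network \eqref{eq:model}, fix the number of nodes, the source power, the channel gains and the noise variances, all positive and finite. As all the relay powers tend to infinity, the capacity $C$ and the compress-forward rates $R_{\mathrm{TD}}$ and $R_{\mathrm{CF}}$ converge to the common limit
\[
\max_{\substack{\text{independent Gaussian inputs}\\ E[X_1^2]\le P_1}} I(X_1;Y_{\mathcal{R}},Y_T\mid X_{\mathcal{R}})
=\frac12\log\Biggl(1+P_1\sum_{j=2}^{T}\frac{\lambda_{1j}}{N_j}\Biggr).
\]
\end{thm}

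\section{Conclusion}\label{sec:conclusion}
We have derived the limiting capacity of the Gaussian SSMRSD mesh network, as the relay powers grow, from rounding, time division and point-to-point codes. No relay decodes anything, and none transmits while it listens, so half-duplex relays reach the same limit. The gains between relays appear in neither \eqref{eq:upper} nor \eqref{eq:rate}. With $T$, $P_1$, the $\lambda_{1j}$ and the $N_j$ fixed, the convergence of $C$ and $R_{\mathrm{TD}}$ needs only $\lambda_{iT}P_i\to\infty$ for each relay $i$. It therefore also covers relays of fixed power whose gains to the destination grow without bound.

The price of this simplicity is slow convergence. For a fixed quantizer, the fraction of time spent forwarding decays only as the reciprocal of the logarithm of the smallest relay power. We make no claim that the scheme competes at moderate powers with those of \cite{kgg,nnc}.

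\end{document}
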